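# A short proof of the minimax sampling theorem for robust active learning

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Active learning; Cauchy–Schwarz inequality; least favourable distribution; leverage; minimax; model misspecification.

*MSC 2010:* Primary 62F35; secondary 62K05, 68T05

*Abstract:* Nie, Wiens, & Zhai (2018) found the training density that is minimax for importance weighted least squares when the fitted linear response is only approximately correct. We give a short, self-contained proof of their theorem. The maximization over model errors is done by counting dimensions. The minimization over densities is done by writing down a least favourable weighting of the inputs and applying the Cauchy–Schwarz inequality once. The argument needs no compactness, continuity or boundedness assumptions. It also yields uniqueness, the threshold equation of Azriel (2022), and a closed form for the tuning constant in a finite population.

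## 1. INTRODUCTION AND SUMMARY

In this note we revisit a problem of active learning for regression. Inputs occur in a population with density $q$. An investigator draws training inputs from a density $p$ of her choosing and fits a linear model by least squares, with weights $q/p$. Since the model may be wrong, she chooses $p$ to minimize the largest asymptotic prediction error over an $L^2$ neighbourhood of the fitted responses.

If only measurement error matters, the best ratio $p/q$ is proportional to the square root of the leverage (Wiens, 2000). If only model error matters, it is proportional to the leverage itself. Nie (2015) has direct proofs for these two extremes.

The general case is Theorem 1 of Nie, Wiens, & Zhai (2018), henceforth NWZ, whose argument has two stages. They evaluate the maximum loss (their Lemma 1) by building Gaussian spikes, projecting these onto the admissible model errors, and bounding the effect of the projection. They then partition the densities according to the value of a supremum, solve a constrained variational problem in each class, and minimize over the classes.

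The closest later work is Azriel (2022), which treats compact input spaces and continuous regressors. It takes the maximum loss from the lemma of NWZ and sharpens their solution, by finding an equation for the leverage at which the optimal density changes form. The explicit form of the solution given below is, in that setting, due to Azriel. Our comparison with that article rests on its statements; we have not examined the proof of its Theorem 2.

We replace both stages of the argument of NWZ. For the first we use only the fact that $d$ homogeneous linear equations in $d+1$ unknowns have a nonzero solution. For the second we bound the maximum loss below by a single weighted average, which the Cauchy–Schwarz inequality minimizes over all densities at once. The optimization then occupies one line, display (A.1), and covers the two extreme cases together with all the others. It uses no partition of the densities, differentiation or general minimax theorem.

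The ingredients are classical. Proving minimaxity through a least favourable member of a contamination neighbourhood is the method of Huber (1964), and our weighting has the form of the least favourable densities in the robust testing problem of Huber (1965). The Cauchy–Schwarz step is the familiar one of optimal allocation and importance sampling, and is the one that Nie (2015) and NWZ (Section 3.2) use when there is measurement error alone. The dimension count is the one behind the Courant–Fischer theorem. Duality has been applied to another minimax subsampling problem by Kolossov, Montanari, & Tandon (2023). Our contribution is to show that these devices settle the present problem.

Section 2 sets out the problem, Section 3 states the results, and Section 4 deals with computation. The proofs, which rely on none of the works cited, are in the Appendix.

## 2. PROBLEM FORMULATION

Let $q$ be a density with respect to Lebesgue or counting measure $dx$, let $\chi=\{q>0\}$ be the input space, and write $E_q$ for expectation under $q$. The response is
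$$Y=\boldsymbol f'(x)\boldsymbol\theta+\psi(x)+\varepsilon,$$
where $\varepsilon$ has mean zero and variance $\sigma_\varepsilon^2$. Of the $d$ regressors $\boldsymbol f$ we assume only that $\boldsymbol U=E_q[\boldsymbol f\boldsymbol f']$ is finite and nonsingular. The model error $\psi$ is any function with
$$E_q[\boldsymbol f\psi]=\boldsymbol 0,\qquad E_q[\psi^2]\le\tau^2. \tag{1}$$

Define the leverage $h$ and, for a density $p$ on $\chi$, the function $a_p$ by
$$h(x)=\boldsymbol f'(x)\boldsymbol U^{-1}\boldsymbol f(x),\qquad a_p(x)=\frac{h(x)q(x)}{p(x)}.$$
Then $E_q[h]=\operatorname{tr}(\boldsymbol U^{-1}\boldsymbol U)=d$. We compute in $[0,\infty]$, with $1/0=\infty$, $1/\infty=0$ and $0/0=0\cdot\infty=0$.

The loss in equation (7) of NWZ, once its trace is written out, is
$$\mathcal L_1(p|\psi)=\sigma_\varepsilon^2E_q[a_p]+E_q[a_p\psi^2]. \tag{2}$$
Their problem P1 is to minimize over $p$ the supremum of (2) subject to (1). With $\nu=\tau^2/(\sigma_\varepsilon^2+\tau^2)\in[0,1]$, put
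$$\mathcal L_1(p;\nu)=(1-\nu)E_q[a_p]+\nu\sup a_p. \tag{3}$$

Suprema over $x$ are essential suprema, since (2) is unaffected by null sets. Theorem 1 and its proof remain valid as written if they are all read as ordinary suprema.

## 3. SOLUTIONS

The first result reduces P1 to the minimization of (3).

**Lemma 1.** *If $dx$ is Lebesgue measure then, for every density $p$, the supremum of $\mathcal L_1(p|\psi)$ subject to (1) equals $(\sigma_\varepsilon^2+\tau^2)\mathcal L_1(p;\nu)$. For counting measure this quantity is an upper bound.*

The next result holds for either measure. Parts (ii) and (iii) are Theorem 1 of NWZ; in particular, (ii) contains their assertion that $a_m$ belongs to the class they call $\mathcal A_m$. Part (i) is the form in which we prove optimality.

**Theorem 1.** *Fix $\nu\in[0,1]$. Let $s=\sup h$ and $m_0=\sqrt s\,E_q[\sqrt h]$, both possibly infinite.*

*(i) There is a $\lambda\in[0,1/d]$ for which*
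$$g=\max(1-\nu,\ \lambda h)\quad\text{satisfies}\quad E_q[g]=1. \tag{4}$$
*With $K=E_q[\sqrt{gh}]$, the density*
$$p_*=\frac{\sqrt{gh}}{K}\,q \tag{5}$$
*minimizes $\mathcal L_1(p;\nu)$. The minimum is $K^2$, and every minimizer equals $p_*$ almost everywhere (a.e.).*

*(ii) For each $m\in[d,m_0]$ there is a $c_m\in(0,\infty]$ for which*
$$a_m=\min\left(c_m\sqrt h,\ m\right)\quad\text{satisfies}\quad E_q[h/a_m]=1. \tag{6}$$
*This condition determines $a_m$ a.e., and $\sup a_m=m$.*

*(iii) The function $J(m)=(1-\nu)E_q[a_m]+\nu m$ attains its minimum on $[d,m_0]$. For any minimizer $m_\nu$, the density*
$$p_1=\frac{h}{a_{m_\nu}}\,q$$
*minimizes $\mathcal L_1(p;\nu)$. The corresponding regression weights are $q/p_1=a_{m_\nu}/h$ on $\{p_1>0\}$.*

**Remark 3.1.** The choice of $g$ can be explained as follows. The loss (3) is the supremum of the means of $a_p$ under the contaminated densities $(1-\nu)q+\nu\tilde q$. These are the densities $gq$ with $g\ge1-\nu$. Against a fixed $g$ the best sampling density is (5), for which $a_p\propto\sqrt{h/g}$. At a saddle point the contamination must lie where $a_p$ is largest. Thus $h/g$ must be constant and maximal wherever $g>1-\nu$, which leads to (4).

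**Remark 3.2.** For $0<\nu<1$ put $h_0=(1-\nu)/\lambda$. Then $p_*\propto\max(\sqrt{h_0h},\,h)\,q$, and (4) becomes
$$E_q\left[(h/h_0-1)_+\right]=\tau^2/\sigma_\varepsilon^2.$$
If $h\ge(1-\nu)d$ throughout $\chi$, then $\lambda=1/d$ solves (4), and $p_*=hq/d$. For $q$ uniform on $[-1,1]$ and $\tau=1$, these are the threshold equation and the phase transition in Theorem 2 of Azriel (2022).

**Remark 3.3.** NWZ allow counting measure, but their proof of Lemma 1 is for Lebesgue measure, and equality can fail in the discrete case. Let $q$ be uniform on $\{-1,0,1\}$ and $\boldsymbol f(x)=(1,x)'$. Then $h=(5/2,\,1,\,5/2)$, and (1) forces $\psi\propto(1,-2,1)$. The maximum of (2) at $p=q$ is $2\sigma_\varepsilon^2+3\tau^2/2$, whereas the bound in Lemma 1 is $2\sigma_\varepsilon^2+5\tau^2/2$. For $\nu\ge1/2$ we have $p_*=hq/2$, whose maximum loss $2\sigma_\varepsilon^2+2\tau^2$ exceeds that of $q$. In a discrete population, therefore, Theorem 1 is true as stated, but the criterion it minimizes is in general only an upper bound on the maximum loss.

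## 4. COMPUTATIONAL ISSUES

For $q$ uniform on $N$ points, NWZ find their constants by a numerical minimization with a root search inside it. Equation (4) can instead be solved by sorting. If $h_{(1)}\ge\dots\ge h_{(N)}$ are the values of $h$, a solution is
$$\lambda=\min_{1\le j\le N}\frac{N\nu+j(1-\nu)}{h_{(1)}+\dots+h_{(j)}}. \tag{7}$$
Indeed, (4) says that the positive terms of the nonincreasing sequence $\lambda h_{(i)}-(1-\nu)$ sum to $N\nu$. Equivalently, the largest partial sum of this sequence, the empty sum included, is $N\nu$. Under (7) no partial sum exceeds $N\nu$, and one of them equals it. The inputs are then sampled with probabilities proportional to $\sqrt{h\max(1-\nu,\lambda h)}$.

## APPENDIX

*Proof of Lemma 1.* By (1), $E_q[a_p\psi^2]\le\tau^2\sup a_p$, which gives the upper bound.

For Lebesgue measure, take any $b<\sup a_p$ and split $\{a_p>b\}$ into $d+1$ sets $B_0,\dots,B_d$ of positive measure. For $\psi=\sum_jt_j1_{B_j}$, the condition $E_q[\boldsymbol f\psi]=\boldsymbol 0$ is a system of $d$ homogeneous linear equations in $t_0,\dots,t_d$. Choose a nonzero solution and scale it so that $E_q[\psi^2]=\tau^2$. Then (1) holds and $E_q[a_p\psi^2]\ge b\tau^2$. Now let $b\uparrow\sup a_p$. ∎

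*Proof of Theorem 1.* (i) The mean of $\max(1-\nu,\lambda h)$ is continuous in $\lambda$. It is at most $1$ at $\lambda=0$ and at least $1$ at $\lambda=1/d$, so (4) has a solution. The numbers $1-\nu$ and $\lambda$ cannot both vanish, so $g>0$ wherever $h>0$. Hence $K>0$, and $K<\infty$ because $\sqrt{gh}\le g+h$.

The function $g-(1-\nu)$ is nonnegative and has mean $\nu$. Therefore, for every density $p$,
$$\mathcal L_1(p;\nu)\ \ge\ E_q[g\,a_p]\ =\ K^2\int_\chi\frac{p_*^2}{p}\,dx\ \ge\ K^2. \tag{A.1}$$
The last step is the Cauchy–Schwarz inequality, with equality if and only if $p=p_*$ a.e. For $p=p_*$ the first step is also an equality, because
$$a_{p_*}=K\sqrt{h/g}=\min\left(c\sqrt h,\ K/\sqrt\lambda\right),\qquad c=K/\sqrt{1-\nu}, \tag{A.2}$$
takes its largest value, $K/\sqrt\lambda$, wherever $g>1-\nu$. This proves (i). The remaining parts express $p_*$ in the parametrization of NWZ.

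(ii) As in NWZ, we use the intermediate value theorem. With $u=1/c_m$, condition (6) reads
$$E_q\left[\max\left(u\sqrt h,\ h/m\right)\right]=1.$$
The left side is continuous in $u\ge0$, equals $d/m\le1$ at $u=0$, and is at least $uE_q[\sqrt h]$. So a root exists, and every root has $c_m\ge E_q[\sqrt h]$. It follows that $c_m\sqrt s\ge m_0\ge m$, whence $\sup a_m=\min(c_m\sqrt s,m)=m$. Two roots give functions $h/a_m$ that are pointwise ordered and both have mean $1$, so they agree a.e.

(iii) By (ii), $hq/a_m$ is a density whose loss (3) is $J(m)$. Thus $J\ge K^2$ by (i), and it suffices to find one $m\in[d,m_0]$ with $J(m)=K^2$.

Take $m=\sup a_{p_*}$. By (A.2), $m\le c\sqrt s$ and $a_{p_*}=\min(c\sqrt h,m)$ a.e. Also
$$E_q[h/a_{p_*}]=\int_\chi p_*\,dx=1. \tag{A.3}$$
Inserting $a_{p_*}\le m$ in (A.3) gives $m\ge d$. If $s<\infty$, then $a_{p_*}\ge m\sqrt{h/s}$ a.e., and inserting this in (A.3) gives $m\le m_0$. If $s=\infty$, then $m\le m_0$ holds trivially. By (A.3) and the uniqueness in (ii), $a_{p_*}=a_m$ a.e. Hence $J(m)=\mathcal L_1(p_*;\nu)=K^2$. ∎

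## BIBLIOGRAPHY

Azriel, D. (2022). Optimal minimax random designs for weighted least squares estimators. arXiv:2112.14178.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35, 73–101.

Huber, P. J. (1965). A robust version of the probability ratio test. *The Annals of Mathematical Statistics*, 36, 1753–1758.

Kolossov, G., Montanari, A., & Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

Nie, R. (2015). *Robust Active Learning*. M.Sc. thesis, University of Alberta.

Nie, R., Wiens, D. P., & Zhai, Z. (2018). Minimax robust active learning for approximately specified regression models. *The Canadian Journal of Statistics*, 46, 104–122.

Wiens, D. P. (2000). Robust weights and designs for biased regression models: least squares and generalized M-estimation. *Journal of Statistical Planning and Inference*, 83, 395–412.
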